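# GAIN: Global Optimality using the Mean of the Discriminator

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the main theorem on Generative Adversarial Imputation Nets (GAIN), due to Yoon, Jordon and van der Schaar. The theorem says that a generator is optimal exactly when, given the hint, the completed vector is independent of each component of the mask. Our proof starts from the fact that the generator cannot change the *mean* output of the optimal discriminator. Expanding the objective about that mean leaves a constant, a term that averages to zero, and a remainder that is positive unless the output equals its mean. No divergence, entropy or quoted inequality is used. The proof covers every hint mechanism and includes the construction of a generator that attains the minimum.

## 1. Introduction

Incomplete records are common, and a good imputation should leave no trace of where the gaps were. GAIN (Yoon et al., 2018) turns this requirement into a game in the style of Goodfellow et al. (2014). A generator fills the gaps, and a discriminator tries to locate them with the help of a hint. Theorem 1 of Yoon et al. characterizes the optimal generators when data is missing completely at random (MCAR). A proof must find a lower bound for the objective, determine when equality holds, and show that some generator achieves equality.

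Existing arguments are of two kinds. *Divergence* arguments, including the original one,¹ convert the discriminator's output into a ratio of densities, split the logarithm, and regroup the integrals into Kullback–Leibler divergences. They then invoke Gibbs' inequality and its equality case. *Entropy* arguments, such as that of Louppe et al. (2017, Proposition 1) for a related game, invoke the fact that conditioning lowers entropy except under independence. For GAIN, that fact is the whole of the bound and its equality case, and its usual proof returns to divergences (Cover & Thomas, 2006, Section 2.6). Neither inequality shows that the bound is attained, which Louppe et al. take as a hypothesis. In related work, Liu et al. (2024) and Yu et al. (2025) interpret GAIN through mutual information, and Fang & Bao (2022) give an analogue of the theorem for whole missingness patterns.

In this paper, we work directly with the discriminator's output, a number in $[0,1]$ whose mean is known. This removes the passage to density ratios, the regrouping into divergences, and the separate proof of Gibbs' inequality with its comparison of supports. One identity gives both the bound and its equality case, using only that $\log$ is strictly increasing.

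The ingredients are classical. Comparing a concave function of a posterior with its value at the prior is the approach of DeGroot (1962), which is the closest antecedent. Subtracting a tangent line is the standard device behind Jensen's inequality, and the remainder we obtain goes back to Gibbs (1902, Chapter XI). Our generator is the conditional quantile construction associated with Rosenblatt (1952). We claim a more direct self-contained proof of the theorem, but no new inequality.

## 2. Problem Formulation

The data vector $\mathbf X$ takes values in $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$, where each $\mathcal X_j\subseteq\mathbb R$ is a Borel set. Continuous, binary and mixed data are all allowed. The mask $\mathbf M\in\{0,1\}^d$ has $M_j=1$ when $X_j$ is observed. Erasing the other components of $\mathbf X$ gives the record $\tilde{\mathbf X}$. We use the convention $0\log0=0$.

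## 3. Generative Adversarial Imputation Nets

We recall the model of Yoon et al. (2018).

### 3.1. Generator

A generator $G$ is a measurable $\mathcal X$-valued function of $\tilde{\mathbf X}$, $\mathbf M$ and the noise components $Z_j$ with $M_j=0$, where $\mathbf Z$ is uniform on $[0,1]^d$.² The completed vector $\hat{\mathbf X}$ agrees with $\mathbf X$ on the observed components and with the output of $G$ on the others.

### 3.2. Hint

The hint $\mathbf H$ takes values in any measurable space and is drawn from a distribution that depends only on $\mathbf M$. Together with MCAR, the assumptions of the model are that $\mathbf X$, $\mathbf Z$ and the pair $(\mathbf M,\mathbf H)$ are mutually independent.

### 3.3. Objective

For $i\in\{1,\dots,d\}$ and $t\in\{0,1\}$, let

$$
q_{it}(\mathbf x,\mathbf h)=P(M_i=t\mid \hat{\mathbf X}=\mathbf x,\mathbf H=\mathbf h),
\qquad
r_{it}(\mathbf h)=P(M_i=t\mid \mathbf H=\mathbf h).
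$$

The generator minimizes

$$
C(G)=\sum_{i,t}\mathbb E\big[\mathbb 1\{M_i=t\}\log q_{it}(\hat{\mathbf X},\mathbf H)\big]. \tag{1}
$$

This is the criterion in Theorem 1 of Yoon et al. They arrive at it by showing that $q_{i1}$ is the $i$-th output of the optimal discriminator. We do not use that fact, although it also follows from our identity (Section B).

## 4. Theoretical Analysis

Write $\hat p(\mathbf x\mid\cdot)$ for conditional densities of $\hat{\mathbf X}$. As always, equalities between them hold up to null sets. If $\hat{\mathbf X}$ has no density, read $\hat p(\mathbf x\mid\cdot)$ as the conditional law $P(\hat{\mathbf X}\in d\mathbf x\mid\cdot)$, and every step is unchanged.

Factoring the joint law of $\hat{\mathbf X}$ and $M_i$ given $\mathbf H=\mathbf h$ in both orders gives

$$
q_{it}(\mathbf x,\mathbf h)\,\hat p(\mathbf x\mid\mathbf h)
=r_{it}(\mathbf h)\,\hat p(\mathbf x\mid\mathbf h,m_i=t). \tag{2}
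$$

Integrating over $\mathbf x$ shows that $q_{it}$ has conditional mean $r_{it}$, which does not depend on $G$.

The theorem concerns the hints that can occur when $M_i=t$, written $p_h(\mathbf h\mid m_i=t)>0$ by Yoon et al. By Bayes' rule, these are the hints with $r_{it}(\mathbf h)>0$.

We first record that exact imputation is possible. The proofs are in the Supplementary Materials below.

**Lemma 1.** *There is a generator for which $\hat{\mathbf X}$ is independent of $(\mathbf M,\mathbf H)$.*

**Theorem 1** (Yoon et al., 2018). *A generator $G$ is a global minimizer of $C$ if and only if*

$$
\hat p(\mathbf x\mid\mathbf h,m_i=t)=\hat p(\mathbf x\mid\mathbf h) \tag{3}
$$

*for all $i$, $t$ and $\mathbf x$, and all $\mathbf h$ with $p_h(\mathbf h\mid m_i=t)>0$.*

The two remaining statements play no part in the proof of Theorem 1. The first shows that the hypotheses behind Lemma 1 cannot simply be dropped, so a lower bound and its equality case would not be a complete proof.

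**Proposition 1.** *The conclusion of Theorem 1 can fail if $\mathbf M$ depends on $\mathbf X$. It can also fail under MCAR if $\mathbf Z$ is constant.*

The second recovers the consequence that motivates the theorem. The hint used in GAIN reveals $\mathbf M$ except at one marked position $K$, chosen uniformly and independently of $(\mathbf X,\mathbf Z,\mathbf M)$. Yoon et al. condition on every mask, so we state explicitly that every mask can occur.

**Proposition 2** (Yoon et al., 2018). *Suppose that this hint is used and that every mask has positive probability. If $G$ minimizes $C$, then for every $\mathbf m$ the law of $\hat{\mathbf X}$ given $\mathbf M=\mathbf m$ is the law of $\mathbf X$.*

## 5. Conclusion

For a given hint, the generator can change the spread of the optimal discriminator's output but not its mean. Any spread raises the objective, and imputing from the true conditional law leaves none. The optimal generators are therefore those that leave no spread, which is condition (3).

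## Supplementary Materials

### A. Proof of Lemma 1

Given the mask, fill in the missing components one at a time, in increasing order. At component $j$, let $\mathbf y$ list the values observed or already filled in. Let $F(\cdot\mid\mathbf y)$ be the conditional distribution function of $X_j$ given that the corresponding components of $\mathbf X$ equal $\mathbf y$. Output

$$
\inf\{s: F(s\mid\mathbf y)\ge Z_j\}.
$$

This value is at most $s$ exactly when $Z_j\le F(s\mid\mathbf y)$. It is therefore measurable and has conditional distribution function $F(\cdot\mid\mathbf y)$. On the null event that it lies outside $\mathcal X_j$, output a fixed point of $\mathcal X_j$ instead.

Conditioning on $(\mathbf M,\mathbf H)$ does not change the law of $(\mathbf X,\mathbf Z)$. So the observed components have their true joint law, and each step extends this property to one more component. Hence $\hat{\mathbf X}$ has the law of $\mathbf X$ whatever the value of $(\mathbf M,\mathbf H)$. ∎

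### B. Proof of Theorem 1

Conditioning on $(\hat{\mathbf X},\mathbf H)$ in (1) gives $C(G)=\sum_{i,t}\mathbb E[q_{it}\log q_{it}]$. We compare this with $c=\sum_{i,t}\mathbb E[r_{it}\log r_{it}]$, which does not depend on $G$. Both are finite, since $u\log u$ is bounded on $[0,1]$.

Fix $i$ and $t$, and condition on $\mathbf H=\mathbf h$. By (2), the random variable $Q=q_{it}(\hat{\mathbf X},\mathbf h)$ has mean $r=r_{it}(\mathbf h)$.

If $r=0$, then $Q=0$ almost surely. Such a hint contributes zero to both sums, and (3) asks nothing of it.

If $r>0$, then since $(u\log u)'=1+\log u$,

$$
Q\log Q-r\log r=(1+\log r)(Q-r)+\int_r^{Q}(\log u-\log r)\,du. \tag{4}
$$

The first term on the right has mean zero. The integral is positive unless $Q=r$, because its integrand has the sign of $u-r$. Thus

$$
\mathbb E[Q\log Q\mid\mathbf H=\mathbf h]\ge r\log r,
$$

with equality exactly when $Q=r$ almost surely. By (2), this happens exactly when (3) holds for this $i$, $t$ and $\mathbf h$.

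Averaging over $\mathbf h$ and summing over $i$ and $t$ gives $C(G)\ge c$, with equality if and only if (3) holds. The generator of Lemma 1 satisfies (3), so $c$ is the minimum of $C$. ∎

*Remark.* Identity (4) holds for any numbers $q\in[0,1]$ and $s>0$ in place of $Q$ and $r$, and gives $q\log q\ge q\log s+q-s$. This inequality is trivially true for $s=0$ as well. Given a discriminator $D$, apply it to $(q_{i1},D_i)$ and $(q_{i0},1-D_i)$ and add. The linear terms cancel, so $q_{i1}\log D_i+q_{i0}\log(1-D_i)$ is largest at $D_i=q_{i1}$. Hence (1) is the value of the GAIN game against an optimal discriminator.

### C. Proof of Proposition 1

Let the hint be constant in both examples.

For the first claim, let $X_1,X_2$ be independent fair bits and let $\mathbf M=(1,X_1)$. Every generator has $\hat X_1=M_2$, so $\hat{\mathbf X}$ determines $\mathbf M$ and $C(G)=0$. Thus every generator is a minimizer, and none satisfies (3) for $i=2$.

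For the second, let $d=1$, $\mathcal X=\{0,1\}$, and let $X,M$ be independent fair bits. With constant noise, a generator always imputes the same bit. By symmetry both choices give the same value of $C$, so both are minimizers. Neither satisfies (3), because $\hat X$ is constant given $M=0$ but is not constant unconditionally. ∎

### D. Proof of Proposition 2

Let $\mathbf m$ and $\mathbf m'$ differ only at position $i$. Let $\mathbf h$ be the hint that hides position $i$ and shows their common remaining components. The event $\{\mathbf H=\mathbf h,\ M_i=m_i\}$ equals $\{K=i,\ \mathbf M=\mathbf m\}$, and likewise for $\mathbf m'$. Since $K$ is independent of $(\hat{\mathbf X},\mathbf M)$, condition (3) gives

$$
\hat p(\mathbf x\mid\mathbf m)=\hat p(\mathbf x\mid\mathbf h)=\hat p(\mathbf x\mid\mathbf m').
$$

Every mask is joined to $(1,\dots,1)$ by such single changes. Given that mask, $\hat{\mathbf X}=\mathbf X$, which has its true law by MCAR. ∎

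## Notes

¹ The original proof is in the supplement to Yoon et al. (2018). We did not have that supplement at hand and describe its argument from memory. None of our proofs depends on it.

² The theoretical analysis of Yoon et al. leaves the law of the noise unspecified, and Proposition 1 shows that some randomness is needed. Any noise whose components have no atoms will do. Apply its distribution function to one available $Z_j$, and split the binary digits of the result into $d$ independent uniform variables.
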